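# Model selection with many experts: exact limits and a sample size threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a test set is labeled only by imprecise experts, the risk of a classifier cannot be observed. How well can one still choose among classifiers, and how many test units does it take? Izbicki and Stern showed that, if the errors of $d$ experts are pairwise uncorrelated, average disagreement with the experts tracks the risk up to a bias of order $d^{-1/2}$. Under the same assumptions we find the smallest possible worst-case bias, exactly, for every $d$ and every average accuracy. It has order $1/d$. We then treat experts with unknown and unequal accuracies. A score with no tuning parameter attains the asymptotically optimal bias $(1-s/d)/(2s)$, where $s$ is the sum of the squared reliabilities. For a class of VC dimension $v$, a second score has sampling error of order $\sqrt{v/n}+\sqrt{vd}/(ns)$ on $n$ test units. Together with a lower bound, this gives necessary and sufficient conditions for consistent model selection with a large panel of weak experts.

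## 1 Introduction

Classifiers are usually compared through their errors on a test set. In crowdsourcing, the test labels come from experts who also make mistakes, and these mistakes may occur on the same units that are hard for the classifiers. Agreement with the experts can then favor the wrong model.

Izbicki and Stern (2013) study this problem through the average disagreement between a classifier and the experts, and prove two uniform convergence theorems. The first assumes that the errors of each classifier are uncorrelated with the average error of the experts. The second needs no assumption linking classifiers and experts: it asks only that the errors of different experts be uncorrelated. We improve the second theorem and show how far any improvement can go.

Later guarantees mostly use more structure. Chen et al. (2021) justify noisy validation sets, and Khetan et al. (2018) prove VC bounds for learning from crowds, both for noise that does not depend on the features given the label. With conditionally independent experts, as in Dawid and Skene (1979), one can estimate accuracies (Jaffe et al., 2015; Bonald and Combes, 2017), recover labels at optimal rates (Karger et al., 2014; Gao et al., 2016) and assess calibration (Hanada and Futami, 2026). Maia Polo et al. (2024) allow dependence on the features and bound the risk, given a model for the true label conditional on the votes. Herde et al. (2025) compare selection criteria empirically.

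The best bound we know under uncorrelated errors alone comes from applying Cantelli's inequality to majority vote (Ladha, 1992; Lacasse et al., 2006). Scoring against majority vote therefore already gives a bias of order $1/d$, and we do not claim that order as new. Our contributions are the following.

1. We determine the exact minimax bias. It is at most half of Cantelli's bound.
2. We replace the average reliability by the root mean square reliability, which can be larger by an unbounded factor. We obtain the optimal leading constant without knowing any reliability.
3. We determine the test sample size at which consistent selection becomes possible. It can be as small as the square root of the size needed to tell an informative expert from one who guesses, even with true labels.

Several ingredients are borrowed. Clipped linear votes appear as minimax predictions in Balsubramani and Freund (2015), where bounds on the accuracies are given. Bounding probabilities by quadratics with consecutive integer roots goes back to Dawson and Sankoff (1967), and Zaigraev and Kaniovski (2012) study related moment problems for juries. Weighting experts by their agreement with a first vote follows Karger et al. (2014) and Li and Yu (2014). We also use the median of means (see Lugosi and Mendelson, 2019). The square root in the third contribution has an analogue in Kong and Valiant (2018), who estimate the quality of a linear predictor from too few samples to learn it.

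Section 2 gives the exact limit, and Section 3 treats unequal experts. Section 4 contains examples, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Model Selection

There are $d\ge2$ experts and $n\ge2$ test units. Unit $i$ has features $X_i$, an unobserved label $Z_i\in\{-1,1\}$ and votes $Y_i\in\{-1,1\}^d$. The candidate classifiers form a class $\Lambda$, fixed independently of the test set, with VC dimension $1\le v<\infty$. We take $\Lambda$ countable to avoid questions of measurability. The risk and the excess risk of $f$ are
$$R(f)=P(f(X)\ne Z),\qquad \mathcal E(f)=R(f)-\inf_{g\in\Lambda}R(g).$$

Let $V=ZY$, so that $V_j=1$ when expert $j$ is right. The *reliability* of this expert is $\mu_j=EV_j=1-2P(Y_j\ne Z)$, and $\bar\mu$ is the average of the $\mu_j$. We write $\operatorname{clip}(x)=\max\{-1,\min\{1,x\}\}$. The letters $c$ and $C$ denote positive universal constants, whose values may change from line to line.

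**Assumption 1.** The units $(X_i,Z_i,Y_i)$ are independent and identically distributed.

**Assumption 2.** $\bar\mu\ge m$, where $0<m<1$.

**Assumption 3.** $\operatorname{Cov}(V_j,V_k)=0$ for all $j\ne k$.

These correspond to Assumptions 1, 2 and 4 of Izbicki and Stern. They allow arbitrary dependence between $V$ and $(X,Z)$. The score in that paper is
$$\hat S(f)=\frac1{nd}\sum_{i,j}\mathbb I(f(X_i)\ne Y_{ij}).$$
On the scale of the risk, their Theorem 2 reads
$$\sup_{f\in\Lambda}\left|\frac{\hat S(f)-(1-\bar\mu)/2}{\bar\mu}-R(f)\right|\le\frac1{2m\sqrt d}+O_P\!\left(\frac1m\sqrt{\frac vn}\right).\tag{1}$$
The arXiv version prints $4$ in place of $2$. Its Lemma 2 yields $2$, and Section 4.1 shows that $4$ is not valid for $\hat S$. Theorem 1 below improves on both versions.

We score classifiers against soft labels $T_i\in[-1,1]$:
$$\tilde R(f)=\frac1n\sum_{i=1}^n\frac{1-T_if(X_i)}2.\tag{2}$$
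A minimizer of $\tilde R$ has excess risk at most $2\sup_f|\tilde R(f)-R(f)|$.

Let $b\in\{0,1\}$ be the parity of $d$. For an integer $a$, put
$$q_a=(a-dm)^2+d(1-m^2)-1,\qquad r_a=a^2-1+b,$$
and define
$$B_d(m)=\min\left\{\frac{1-m}2,\ \min_{\substack{2\le a\le d-1\\ d-a\text{ odd}}}\frac{q_a}{2r_a}\right\}.$$
Set $\gamma=1/d$ if the first term attains the minimum. Otherwise set $\gamma=2a/r_a$ for a minimizing $a$.

**Theorem 1.**

(a) *Under Assumptions 1–3, let $T_i=\operatorname{clip}(\gamma\sum_jY_{ij})$. Then*
$$E\sup_{f\in\Lambda}|\tilde R(f)-R(f)|\le B_d(m)+C\sqrt{v/n}.$$
*For $t>0$, the supremum exceeds the right side by more than $t$ with probability at most $e^{-2nt^2}$.*

(b) *There are two laws satisfying Assumptions 1–3, with every $\mu_j=m$, for which the following holds for all $n$. Every estimator of $R$ has expected uniform error at least $B_d(m)$ under one of them. Every selection rule has excess risk $2B_d(m)$ with probability at least $1/2$ under one of them.*

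(c) *The upper bound below always holds, and the lower bound holds if $(d-1)m\ge1$:*
$$\frac{1-m^2-1/d}{2(1+(d-1)m^2)}\le B_d(m)\le\frac{1-m^2}{2(1+(d-1)m^2)}.$$

Thus, as $n\to\infty$, the minimax error for estimating the risk is exactly $B_d(m)$. The smallest excess risk that can be guaranteed with high probability is exactly $2B_d(m)$.

The upper bound in (c) is half of Cantelli's bound for majority vote. By the inequality of arithmetic and geometric means, it is also at most $1/(4m\sqrt d)$. Moreover, the factor $1/m$ in the sampling term of (1) has disappeared.

## 3 Unequal Experts and Weighted Scores

The score in Theorem 1 uses the value of $m$ and treats all experts alike. We now learn weights from the votes.

**Assumption 4.** $1\le dm^2\le s\le\sum_j\mu_j^2$.

Under Assumption 2 one can always take $s=dm^2$, so the only restriction is $dm^2\ge1$. When this fails, the bias term in (1) exceeds $1/2$, which is worse than estimating every risk by $1/2$. Neither procedure below uses $m$ or $s$.

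Let $h(y)=\operatorname{clip}(d^{-1/2}\sum_jy_j)$. For a set $A$ of test units, define the weight vector
$$w_A=\frac1{|A|}\sum_{l\in A}h(Y_l)Y_l.$$

The first procedure produces soft labels.

1. Take $J=\lceil16\log n\rceil+1$ disjoint blocks $A_1,\dots,A_J$ of $\lfloor n/J\rfloor$ units each.
2. Let $\tau_i$ be a median of $\langle w_{A_k},Y_i\rangle$ over the blocks that do not contain $i$.
3. Let $\hat a$ be a median of $|\tau_1|,\dots,|\tau_n|$. Put $T_i=\operatorname{clip}(2\tau_i/\hat a)$, or $T_i=0$ if $\hat a=0$.

**Theorem 2.** *Under Assumptions 1–4, let*
$$\delta=\frac1{\sqrt s}+\sqrt{\frac{\log n}n\left(1+\frac d{s^2}\right)}.$$
*If $\delta\le c$, then the score (2) with these soft labels satisfies*
$$E\sup_{f\in\Lambda}|\tilde R(f)-R(f)|\le\frac{1-s/d+C\delta}{2s}+C\sqrt{\frac vn}.$$

The leading term is optimal, including its constant. Indeed, the laws of Theorem 1(b) with reliability $\sqrt{s/d}$ satisfy the assumptions. By Theorem 1(c), $B_d(\sqrt{s/d})\sim(1-s/d)/(2s)$ when $s\to\infty$ and $s/d$ stays away from $1$.

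Theorem 2 labels individual units and needs $ns^2/d$ to be large. The counterpart of this quantity governs label recovery in Karger et al. (2014). Selection turns out to need much less.

For the second procedure, take disjoint sets $A$ and $A'$ of $N=\lfloor n/2\rfloor$ units. Put $w=w_A$ and
$$\hat S_w(f)=\frac1N\sum_{i\in A'}\sum_{j=1}^dw_j\,\mathbb I(f(X_i)\ne Y_{ij}).$$

**Theorem 3.** *Under Assumptions 1–4, there are a number $\alpha\in[1/2,1]$ and a random variable $\beta$, neither depending on $f$, such that*
$$E\sup_{f\in\Lambda}\left|\frac{\hat S_w(f)-\beta}{\alpha s}-R(f)\right|\le C\left(\frac1{\sqrt s}+\sqrt{\frac vn}+\frac{\sqrt{vd}}{ns}\right).$$
*Hence a minimizer of $\hat S_w$ has expected excess risk at most twice the right side.*

To state the converse, let $\mathfrak M=\inf_{\hat f}\sup_PE\,\mathcal E(\hat f)$. The supremum is over all laws satisfying Assumptions 1–4. The infimum is over all selection rules, which may be randomized and may use $m$ and $s$.

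**Theorem 4.** *If $1\le dm^2\le s\le d/64$, then for every $\Lambda$ of VC dimension $v$ we have $\mathfrak M\ge c\,\Psi$, where*
$$\Psi=\min\left\{1,\sqrt{\frac vn}\right\}+\frac1s+\min\left\{\frac1{dm^2},\ \frac{\sqrt{vd}}{ns}\right\}.$$

**Corollary.** *Suppose that $1\le dm^2\le s\le d/64$.*

(a) *Along any sequence of such problems, $\mathfrak M\to0$ if and only if*
$$\frac nv\to\infty,\qquad s\to\infty,\qquad\text{and}\qquad\max\left\{dm^2,\ \frac{ns}{\sqrt{vd}}\right\}\to\infty.$$

(b) *If $n\le\max\{vs,\sqrt{vd/s}\}$ or $n\ge Cd\log n/s^2$, then $c\Psi\le\mathfrak M\le C\Psi$.*

Both (1) and the bound for majority vote give consistency only when $dm^2\to\infty$. Part (a) shows that there is exactly one other way to obtain it, and that $\hat S_w$ succeeds whenever that way is available.

## 4 Examples

### 4.1 Average disagreement is suboptimal

The order $d^{-1/2}$ in (1) cannot be improved without changing the score. Let $Z\equiv1$, and let the experts be independent with a fixed reliability $m$. Let $X$ be uniform on $[0,1]$, coupled with the votes so that $U=\sum_jV_j$ is a nondecreasing function of $X$. Take $f=-1$ on $[0,1/2+\eta]$ and $f=1$ elsewhere, and let $\Lambda=\{f,-f\}$.

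Then $R(f)-R(-f)=2\eta$. If $d\to\infty$ and $\eta\to0$, the central limit theorem gives
$$E\hat S(f)-E\hat S(-f)=-\frac{E[f(X)U]}d=2\eta m-\frac{\sqrt{2(1-m^2)/\pi}+o(1)}{\sqrt d}.$$
This is negative when $\eta$ is a small multiple of $d^{-1/2}$. As $n\to\infty$, minimizing $\hat S$ then incurs excess risk of order $d^{-1/2}$, while Theorem 1 guarantees $O(1/d)$.

For $\eta=0$ and $m\le1/2$, the same calculation gives $|E\hat S(f)-mR(f)-(1-m)/2|>1/(4\sqrt d)$ for large $d$.

### 4.2 A panel of 42 experts

Izbicki and Stern discuss a panel of 42 astronomers with a hypothetical accuracy of 70%, that is, $m=0.4$. The bias term in (1) is then $0.193$, and Cantelli's bound is $0.111$. The exact limit is $B_{42}(0.4)\approx0.054$, attained at $a=19$.

### 4.3 A weak informative minority

Suppose that $d^{3/4}$ experts have reliability $d^{-1/4}$ and the rest guess. Then $dm^2=1$ and $s=d^{1/4}$, so neither (1) nor Cantelli's bound tends to zero. Keep $v$ fixed. Theorem 3 gives consistent selection as soon as $n\gg d^{1/4}$. By Theorem 4, this is necessary for consistency over all laws with these values of $m$ and $s$.

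By comparison, deciding whether a given expert is informative takes order $d^{1/2}$ of that expert's answers, even when they are checked against true labels. One can therefore select a good model while every individual weight $w_j$ is dominated by noise.

## 5 Conclusions and Future Work

Uncorrelated errors leave an uncertainty of exactly $B_d(m)$ in the risk. When the experts are unequal, the relevant measure of the panel is $s$, and it can be exploited for selection once $n$ is large compared with $v$ and $\sqrt{vd}/s$.

Izbicki and Stern ask how to estimate the risk of the selected model and how to handle other losses. Under our assumptions, Theorems 1(a) and 2 answer the first question because they are uniform in $f$. They also extend to any loss $L(z,\hat z)\in[0,1]$, with the score
$$\frac1n\sum_i\left[\frac{1+T_i}2L(1,f(X_i))+\frac{1-T_i}2L(-1,f(X_i))\right].$$
Indeed, the pointwise bound in Lemma 2 is unchanged, and $L(Z,f(X))$ is affine in $f(X)$, so Lemma 1 still applies.

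Two questions remain open. For sample sizes between the two ranges in part (b) of the Corollary, we prove only $c\Psi\le\mathfrak M\le C(\Psi+s^{-1/2})$. Also, Section 3 does not cover $dm^2<1$, where it becomes difficult to distinguish $Z$ from $-Z$.

# Appendix

## A Proofs

We first reduce the error of $\tilde R$ to the error of the soft labels, and solve a moment problem to obtain Theorem 1. Next we study the weights $w_A$ and prove Theorems 2 and 3. Finally, we bound the information that experts of unknown reliability carry about the best classifier, which gives Theorem 4.

### A.1 Two reductions

For every probability measure $Q$ and $0<\epsilon\le2$, the covering numbers of $\Lambda$ satisfy
$$\log\mathcal N(\epsilon,\Lambda,L^2(Q))\le Cv\log(C/\epsilon)\tag{3}$$
(van der Vaart and Wellner, 1996, Theorem 2.6.7).

**Lemma 1.** *If the pairs $(X_i,G_i)$ are i.i.d. and $EG^2<\infty$, then*
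$$E\sup_f\Big|\frac1n\sum_if(X_i)G_i-E[f(X)G]\Big|\le C\sqrt{\frac{v\,EG^2}n}.$$

*Proof.* The class $\{fG:f\in\Lambda\}$ has envelope $|G|$. Applying (3) to measures reweighted by $G^2$ bounds its uniform entropy integral by $C\sqrt v$. Theorem 2.14.1 of the same book bounds the left side by a constant times this integral times $\sqrt{EG^2/n}$. ∎

**Lemma 2.** *For any random variables $T_i\in[-1,1]$,*
$$E\sup_f|\tilde R(f)-R(f)|\le\frac1n\sum_iE\,\frac{1-Z_iT_i}2+C\sqrt{\frac vn}.$$

*Proof.* Replacing $T_i$ by $Z_i$ changes the $i$th summand in (2) by at most $|Z_i-T_i|/2=(1-Z_iT_i)/2$, whatever $f$ is. Now apply Lemma 1 with $G=Z$. ∎

### A.2 The exact limit

Let $g_d$ be the piecewise linear interpolation of $x^2$ on the lattice $\{-d,-d+2,\dots,d\}$. If $a-1$ and $a+1$ are lattice points and $|x-a|\le1$, then $g_d(x)=2ax-a^2+1$. In particular, $x^2\le g_d(x)\le x^2+1$ and $g_d(0)=b$.

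**Lemma 3.** *If $0\le x\le d$ and $g_d(x)\le M\le d^2$, there is an exchangeable $W\in\{-1,1\}^d$ whose sum has mean $x$ and second moment $M$. Equivalently,*
$$EW_j=\frac xd,\qquad EW_jW_k=\frac{M-d}{d(d-1)}\quad(j\ne k).$$
*If $x=0$, one can arrange that $W$ and $-W$ have the same law.*

*Proof.* Consider two laws for the sum, both with mean $x$. The first is carried by the lattice points adjacent to $x$, or by $x$ itself if it is a lattice point. The second is carried by $\{-d,d\}$. Their second moments are $g_d(x)$ and $d^2$, so some mixture has second moment $M$. Given the sum, choose $W$ uniformly. Both laws are symmetric when $x=0$. ∎

*Proof of Theorem 1.* Write $U=\sum_jV_j$ and $M=d+d(d-1)m^2$, so that $q_a=M-2adm+a^2-1$. If $d-a$ is odd, then $U-a$ is odd, and hence $(U-a)^2-1\ge0$. Taking expectations for independent experts of reliability $m$ shows that $q_a\ge0$.

(a) Since $ZT=\operatorname{clip}(\gamma U)$, by Lemma 2 it suffices to show that $E[1-\operatorname{clip}(\gamma U)]\le2B_d(m)$.

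We may assume $\bar\mu=m$. To see this, replace each $V_j$ by $-1$, independently, with probability $1-(1+m)/(1+\bar\mu)$. This preserves Assumption 3, makes the average reliability equal to $m$, and cannot increase $U$. We then have
$$EU=dm,\qquad EU^2=d^2m^2+\sum_j(1-\mu_j^2)\le M.$$

If $\gamma=1/d$, the required expectation equals $1-m$. If $\gamma=2a/r_a$, then $U^2\ge b$ gives
$$r_a(1-\gamma U)=a^2-1+b-2aU\le(U-a)^2-1.$$
The right side is nonnegative, and $1-\operatorname{clip}(x)\le(1-x)_+$. Therefore $E[1-\operatorname{clip}(\gamma U)]\le q_a/r_a$.

The tail bound follows from McDiarmid's inequality, because one unit changes the supremum by at most $1/n$.

(b) Let $p=2B_d(m)\le1-m$ and $x=dm/(1-p)\in(0,d]$. We claim that
$$pb+(1-p)g_d(x)\le M.\tag{4}$$
Choose $0\le a\le d-1$ with $d-a$ odd and $|x-a|\le1$. Substituting $g_d(x)=2ax-a^2+1$ turns (4) into $pr_a\le q_a$. For $a\ge2$ this holds by the definition of $B_d(m)$. For $a\le1$ it holds because $r_a=0$.

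By (4) and $M\le d^2$, there are $M_0\in[b,d^2]$ and $M_1\in[g_d(x),d^2]$ with $pM_0+(1-p)M_1=M$. Lemma 3 gives a symmetric law $Q_0$ with parameters $(0,M_0)$ and a law $Q_1$ with parameters $(x,M_1)$. Under the exchangeable law $pQ_0+(1-p)Q_1$ we have $EV_j=m$ and $EV_jV_k=m^2$ for $j\neq k$.

Let $X$ be constantly equal to a point $x_0$ at which two members of $\Lambda$ disagree. Define $P_+$ and $P_-$ as follows.

- With probability $p$, draw $V\sim Q_0$ and set $Z=\pm1$ under $P_\pm$.
- Otherwise, draw $V\sim Q_1$ and let $Z$ be an independent fair sign.

Both laws satisfy the assumptions. Since $Q_0$ is symmetric, $Y=ZV$ has the same distribution under both. However, $R(f)=(1\mp pf(x_0))/2$ under $P_\pm$. The two risks of any $f$ thus differ by $p$, and every $f$ has excess risk $p$ under one of the laws. Both claims follow.

(c) From (4) and $g_d(x)\ge x^2$ we get $d^2m^2/(1-p)\le M$, which is the upper bound.

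For the lower bound we may assume $d(1-m^2)\ge1$. Minimizing a quadratic in $1/a$ gives
$$\frac{q_a}{r_a}\ge\frac{q_a}{a^2}=1-\frac{2dm}a+\frac{M-1}{a^2}\ge1-\frac{d^2m^2}{M-1}\ge\frac{d(1-m^2)-1}M.$$
Finally, $1-m\ge d(1-m^2)/M$ when $(d-1)m\ge1$. ∎

### A.3 The weighted scores

The bounds in Theorems 2 and 3 decrease in $s$, so here we take $s=\|\mu\|^2\ge1$. Let $\xi=V-\mu$. Assumption 3 says that
$$D:=E\xi\xi^\top=\operatorname{diag}(1-\mu_j^2)\preceq I.$$
By the Cauchy–Schwarz inequality, every square integrable $G$ then satisfies
$$\|E[G\xi]\|\le(EG^2)^{1/2}.\tag{5}$$

**Lemma 4.** *Let $\alpha=Eh(V)$ and $\theta=E[h(Y)Y]$. Then $1/2\le\alpha\le1$ and $\|\theta-\alpha\mu\|\le1$.*

*Proof.* Let $G=1+(U-EU)/\sqrt d$. Since $EU\ge dm\ge\sqrt d$, we have $G\le U/\sqrt d$. Also $EG=1$ and $EG^2\le2$. The inequality $\operatorname{clip}(x)\ge x-x^2/4$ now gives $\alpha\ge1/2$.

Because $h$ is odd, $h(Y)Y=h(V)V$. Hence $\theta-\alpha\mu=E[h(V)\xi]$, and (5) applies. ∎

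*Proof of Theorem 2.* For $c$ small enough, $\delta\le c$ implies $s\ge16$ and $\lfloor n/J\rfloor\ge n/(2J)$. By Lemma 4,
$$a_*:=\langle\theta,\mu\rangle\ge\alpha s-\sqrt s\ge s/4.$$
Define the i.i.d. triples
$$t_i=\frac{Z_i\langle\theta,Y_i\rangle}{a_*},\qquad u_i=\frac{Z_i\langle\mu,Y_i\rangle}s,\qquad\Gamma_i=|t_i-1|+|u_i-1|.$$
Both $t_i$ and $u_i$ have mean $1$, and $\operatorname{Var}u_i\le1/s$. Since $\mu^\top D\mu=s-\sum_j\mu_j^4\le s(1-s/d)$, Lemma 4 gives
$$\operatorname{Var}t_i=\frac{\theta^\top D\theta}{a_*^2}\le\left(\frac{\alpha\sqrt{s(1-s/d)}+1}{\alpha s-\sqrt s}\right)^2\le\frac{1-s/d+C\delta}s.\tag{6}$$
In particular, $E\Gamma_i^2\le C/s\le C\delta^2$.

*The medians $\tau_i$.* Condition on unit $i$. For the blocks not containing $i$, the variables $\langle w_{A_k},Y_i\rangle$ are independent. Each has mean $\langle\theta,Y_i\rangle$ and variance at most
$$\frac{Y_i^\top(\mu\mu^\top+D)Y_i}{\lfloor n/J\rfloor}\le\frac{s^2u_i^2+d}{\lfloor n/J\rfloor}\le Cs^2\delta^2(1+\Gamma_i)^2.$$
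Each lies within two standard deviations of its mean with probability at least $3/4$. By Hoeffding's inequality, more than half do so, except with probability $e^{-(J-1)/8}\le n^{-2}$. Thus, with probability at least $1-1/n$,
$$|Z_i\tau_i/a_*-t_i|\le C\delta(1+\Gamma_i)\quad\text{for all }i.\tag{7}$$

*The scale $\hat a$.* By Markov's and Hoeffding's inequalities, more than half of the units have $\Gamma_i\le2(E\Gamma_i^2)^{1/2}\le C\delta$, except with probability $e^{-n/8}$. Let $\Omega$ be the event that both this and (7) hold, so that $P(\Omega^c)\le C/n$. On $\Omega$ we have $|\hat a/a_*-1|\le C\delta$. Hence $\hat t_i=Z_i\tau_i/\hat a$ satisfies
$$|\hat t_i-t_i|\le C\delta(1+\Gamma_i)\quad\text{for all }i.$$

*The soft labels.* Let $\ell(t)=(1-\operatorname{clip}(2t))/2$, so that $(1-Z_iT_i)/2=\ell(\hat t_i)$. The function $\ell$ is $1$-Lipschitz, vanishes for $t\ge1/2$, and satisfies $\ell(t)\le(t-1)^2/2$.

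Work on $\Omega$. If $\Gamma_i\le1/4$, then $\hat t_i\ge1/2$ for $c$ small enough, so $\ell(\hat t_i)=0$. If $\Gamma_i>1/4$, then $1+\Gamma_i\le20\Gamma_i^2$. In both cases
$$\ell(\hat t_i)\le\tfrac12(t_i-1)^2+C\delta\,\Gamma_i^2.$$
Taking expectations and using (6) gives
$$E\,\frac{1-Z_iT_i}2\le\frac{1-s/d+C\delta}{2s}+\frac Cn.$$
Lemma 2 completes the proof. ∎

For Theorem 3 we must control the noise in $w$ along all the directions determined by $\Lambda$. Assumption 3 controls only second moments, so these projections may have heavy tails. The next lemma deals with this by splitting the spectrum of the noise matrix.

**Lemma 5.** *Let $\zeta_1,\dots,\zeta_N\in\mathbb R^d$ be i.i.d., with $\|\zeta_l\|^2\le4d$ and $E\zeta_l\zeta_l^\top\preceq I$, and let $\bar\zeta$ be their average. Let $(u_f)_{f\in\Lambda}$ be fixed vectors with $\|u_f\|\le1$ and $\|u_f-u_g\|\le\|f-g\|_{L^2(P)}$. Then*
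$$E\sup_f|\langle\bar\zeta,u_f\rangle|\le3+C\frac{\sqrt{vd}}N.$$

*Proof.* Let $\Xi$ be the matrix with rows $\zeta_l^\top$, and let $\varepsilon$ be an independent vector of $N$ independent fair signs. Since $\|E\zeta_l\|\le1$, symmetrization bounds the left side by
$$1+\frac2N\,E\sup_f|\varepsilon^\top\Xi u_f|.$$

Let $H$ be the off-diagonal part of $\Xi\Xi^\top$. Then $\Xi\Xi^\top\preceq4dI+H$, and
$$E\|H\|_F^2=N(N-1)\operatorname{tr}\big[(E\zeta_1\zeta_1^\top)^2\big]\le N^2d.$$
Let $\lambda_k$ and $\lambda_k(H)$ be the ordered eigenvalues of $\Xi\Xi^\top$ and $H$. Weyl's inequality gives $\lambda_k\le4d+\lambda_k(H)$. If $\lambda_k>8d$, it follows that $\lambda_k(H)\ge\lambda_k/2$, and hence $\lambda_k(H)^2\ge2d\lambda_k$.

Split the singular value decomposition as $\Xi=\Xi_1+\Xi_2$, where $\Xi_2$ contains the singular values above $\sqrt{8d}$. Then
$$\|\Xi_1\|_{\rm op}\le\sqrt{8d},\qquad E\|\Xi_2\|_F^2\le\frac{E\|H\|_F^2}{2d}\le N^2.$$
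For the second part, $E\sup_f|\varepsilon^\top\Xi_2u_f|\le E\|\Xi_2^\top\varepsilon\|\le N$.

For the first part, condition on $\Xi$. The vectors $\Xi_1u_f$ have norm at most $\sqrt{8d}$. The process $\varepsilon^\top\Xi_1u_f$ is sub-Gaussian for the metric $\sqrt{8d}\,\|f-g\|_{L^2(P)}$. Dudley's entropy bound and (3) give $E\sup_f|\varepsilon^\top\Xi_1u_f|\le C\sqrt{vd}$. ∎

*Proof of Theorem 3.* Put
$$F(f)=\frac1N\sum_{i\in A'}f(X_i)\langle w,Y_i\rangle,\qquad\phi_f=E[f(X)Z]=1-2R(f).$$
Then $\hat S_w(f)=\frac12\sum_jw_j-\frac12F(f)$. Take $\alpha$ from Lemma 4 and $\beta=\frac12(\sum_jw_j-\alpha s)$. It suffices to prove
$$E\sup_f|F(f)-\alpha s\phi_f|\le C\left(\sqrt s+s\sqrt{v/N}+\sqrt{vd}/N\right).\tag{8}$$

Given $w$, a new unit satisfies $E[\langle w,Y\rangle^2\mid w]\le\langle w,\mu\rangle^2+\|w\|^2$. Moreover,
$$E\langle w,\mu\rangle^2\le E\langle V,\mu\rangle^2\le s^2+s,\qquad E\|w\|^2\le\|\theta\|^2+\frac dN\le4s+\frac dN.$$
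Applying Lemma 1 given $w$, and then Jensen's inequality, we obtain
$$E\sup_f\big|F(f)-E[F(f)\mid w]\big|\le C\sqrt{v/N}\,\big(s+\sqrt{d/N}\big).$$

Next let $u_f=E[f(X)Z\xi]$, so that $E[f(X)Y]=\phi_f\mu+u_f$. By (5), these vectors satisfy the conditions of Lemma 5. Write $w=\bar h\mu+\bar\zeta$, where $\bar h$ and $\bar\zeta$ are the averages of $h(V)$ and $\zeta=h(V)\xi$ over $A$. Then
$$E[F(f)\mid w]-\alpha s\phi_f=\phi_f(\bar h-\alpha)s+\phi_f\langle\bar\zeta,\mu\rangle+\bar h\langle\mu,u_f\rangle+\langle\bar\zeta,u_f\rangle.$$
In absolute value, the first three terms have expected suprema at most $s/\sqrt N$, $\sqrt s$ and $\sqrt s$. Lemma 5 applies to the fourth, because $|h|\le1$ and $\|\xi\|^2\le4d$. This proves (8). ∎

### A.4 The lower bound

Consider $d'\le d$ independent experts with reliabilities $\rho\sigma_j$, where the $\sigma_j$ are unobserved independent fair signs. Given true labels $z\in\{-1,1\}^n$, the votes of one such expert have probability function
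$$p_z(y)=\frac12\sum_{\sigma=\pm1}\prod_{i=1}^n\frac{1+\sigma\rho z_iy_i}2.$$
The votes of all of them have law $P_z=p_z^{\otimes d'}$. The next lemma bounds what these votes reveal about a common bias in a set of labels.

**Lemma 6.** *Suppose that $\rho\le1/4$, $n\rho^2\le4$ and $nd\rho^4\le16$. Fix $\mathcal I\subseteq\{1,\dots,n\}$. For $|t|\le\eta$, let $\pi_t$ be a product law on $\{-1,1\}^n$ whose $i$th mean is $e_i+t\,\mathbb I(i\in\mathcal I)$, with $e_i$ fixed. Let $Q_t=\sum_z\pi_t(z)P_z$. Then*
$$\|Q_\eta-Q_{-\eta}\|_1\le C\eta\sqrt{|\mathcal I|\,nd\rho^4}.$$

*Proof.* Let $z^i$ be $z$ with coordinate $i$ flipped. Differentiating the product law, as in Russo's formula, gives
$$\frac{d}{dt}Q_t=\frac12\sum_z\pi_t(z)\sum_{i\in\mathcal I}z_i(P_z-P_{z^i}).$$
Let $L_i=P_{z^i}/P_z$. By the Cauchy–Schwarz inequality, it suffices to show for every $z$ that
$$E_{P_z}\Big(\sum_{i\in\mathcal I}z_i(L_i-1)\Big)^2\le C|\mathcal I|\,nd\rho^4.\tag{9}$$

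Let $\ell_i=p_{z^i}/p_z$ and $\kappa_{il}=E_{p_z}(\ell_i-1)(\ell_l-1)$. Independence of the experts gives
$$E_{P_z}(L_i-1)(L_l-1)=(1+\kappa_{il})^{d'}-1.\tag{10}$$
The change of variables $y_i\mapsto z_iy_i$ shows that $\kappa_{il}$ does not depend on $z$. We compute it at $z=(1,\dots,1)$, where symmetry leaves only two values, $\kappa_{11}$ and $\kappa_{12}$.

Let $\Sigma=\sum_iy_i$ and $\psi=E[\sigma\mid y]=\tanh(\Sigma\operatorname{artanh}\rho)$, so that $|\psi|\le2\rho|\Sigma|$. Then
$$\ell_i-1=E\left[\frac{1-\sigma\rho y_i}{1+\sigma\rho y_i}\,\Big|\,y\right]-1=-\frac{2\rho}{1-\rho^2}\,(y_i\psi-\rho),\qquad E[y_i\psi]=\rho.$$
Given $\sigma$, the variable $\Sigma$ is a sum of independent signs, and its mean has absolute value $n\rho\le2\sqrt n$. Thus $E\Sigma^2\le Cn$ and $E\Sigma^4\le Cn^2$. It follows that
$$\kappa_{11}\le C\rho^2E\psi^2\le Cn\rho^4$$
and
$$0\le n\kappa_{11}+n(n-1)\kappa_{12}=E\Big(\sum_{i=1}^n(\ell_i-1)\Big)^2\le C\rho^2E[\psi^2\Sigma^2]\le Cn^2\rho^4.$$
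Together these give $|\kappa_{12}|\le C\rho^4$.

Since $nd\rho^4\le16$, the absolute value of (10) is at most $Cnd\rho^4$ for $i=l$, and at most $Cd\rho^4$ for $i\ne l$. Summing over $i,l\in\mathcal I$ and using $|\mathcal I|\le n$ proves (9). ∎

*Proof of Theorem 4.* We bound $\mathfrak M$ from below by a multiple of each term of $\Psi$.

*The second term.* The laws of Theorem 1(b) with reliability $\sqrt{s/d}$ satisfy Assumptions 1–4. Since $d\ge64$ and $1\le s\le d/64$, Theorem 1(c) gives $\mathfrak M\ge B_d(\sqrt{s/d})\ge1/(5s)$.

For the other two terms we use Assouad's method (see Tsybakov, 2009). Let $X$ be uniform on a shattered set $\{x_1,\dots,x_v\}$. Consider laws indexed by $\omega\in\{-1,1\}^v$ for which $E[Z\mid X=x_k]=\eta\omega_k$. Then
$$\mathcal E(f)=\frac\eta v\,\#\{k:f(x_k)\ne\omega_k\}\le\eta.$$
Suppose that flipping one coordinate of $\omega$ changes the law of the data by at most $1/2$ in total variation. For uniform $\omega$, any rule then misses each $\omega_k$ with probability at least $1/4$. Its average excess risk is therefore at least $\eta/4$.

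*The first term.* Let $V$ be independent of $(X,Z)$, with independent coordinates of mean $\sqrt{s/d}$. For $\eta\le1/2$, neighboring laws have Kullback–Leibler divergence at most $Cn\eta^2/v$, even if the $Z_i$ are observed. By Pinsker's inequality we may take $\eta=c\min\{1,\sqrt{v/n}\}$.

*The third term.* If $ns^2>d$, this term is at most the first. Assume therefore that $ns^2\le d$. We use two groups of experts. The first ensures Assumption 2, but its votes alone say nothing about $\omega$. The second supplies the strength $s$, but the signs of its reliabilities are unknown. Put
$$d_1=\lceil d/2\rceil,\qquad d'=\lfloor d/2\rfloor,\qquad\rho=2\sqrt{s/d},\qquad\eta_0=\frac1{128\,dm^2}.$$
Then $\rho\le1/4$, $nd\rho^4=16ns^2/d\le16$ and $n\rho^2\le4/s\le4$, as Lemma 6 requires.

We first construct $W\in\{-1,1\}^{d_1}$ with
$$EW_j=\frac{4m}{1-\eta_0},\qquad EW_jW_k=16m^2\quad(j\ne k).$$
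Apply Lemma 3 in dimension $d_1$, with $x=4md_1/(1-\eta_0)$ and $M=16m^2d_1^2+d_1(1-16m^2)$. As $m\le1/8$, we have $x\le d_1$ and $M\le d_1^2$. Also, using $(1-\eta_0)^{-2}\le1+4\eta_0$ and $d_1\ge32$,
$$g_{d_1}(x)\le x^2+1\le16m^2d_1^2+\frac{d_1}2+1\le M.$$

Now fix $0<\eta\le\eta_0$, $\omega\in\{-1,1\}^v$ and $\sigma\in\{-1,1\}^{d'}$. Generate each unit as follows.

1. Draw $X$, $W$ and a fair sign $Z'$ independently.
2. Draw $Z$ with $E[Z\mid X=x_k,Z',W]=(1-\eta_0)Z'+\eta\omega_k$.
3. The first $d_1$ experts report $Z'W$.
4. The other $d'$ experts report $ZV_j$, where the $V_j$ are independent signs with means $\rho\sigma_j$, independent of everything else.

Then $E[Z\mid X=x_k]=\eta\omega_k$. In the first group $V_j=ZZ'W_j$, and $ZZ'$ is independent of $W$ with mean $1-\eta_0$. Hence $EV_j=4m$ and $EV_jV_k=16m^2$ within that group, so Assumption 3 holds. Also $\|\mu\|^2\ge d'\rho^2\ge s$.

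Assumption 2 holds unless $\rho\sum_j\sigma_j<-dm$. For uniform $\sigma$, Chebyshev's inequality bounds the probability of this event by $\rho^2d'/(dm)^2\le1/32$.

Average the law of the whole sample over uniform $\sigma$, and compare two values of $\omega$ that differ only at $k$. The law of $(X_i,Z_i',W_i)_{i\le n}$ is the same under both. Given these variables, the votes of the first group are fixed. The votes of the second group have the laws $Q_{\pm\eta}$ of Lemma 6, with $\mathcal I=\{i:X_i=x_k\}$. Since $E|\mathcal I|=n/v$, the total variation distance is at most
$$C\eta\sqrt{\frac nv\,nd\rho^4}\le C\eta\,\frac{ns}{\sqrt{vd}}.$$
This is at most $1/2$ for $\eta=\min\{\eta_0,\ c\sqrt{vd}/(ns)\}$ with $c$ small.

The excess risk of any rule, averaged over $(\omega,\sigma)$, is then at least $\eta/4$. The values of $\sigma$ that violate Assumption 2 contribute at most $\eta/32$ to this average. Hence $\mathfrak M\ge7\eta/32$, which gives the third term. ∎

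*Proof of the Corollary.* Using the better of the rules in Theorems 1 and 3, and the trivial bound $\mathfrak M\le1$, we get
$$\mathfrak M\le C\left(\min\left\{1,\sqrt{\frac vn}\right\}+\min\left\{\frac1{dm^2},\ \frac1{\sqrt s}+\frac{\sqrt{vd}}{ns}\right\}\right).\tag{11}$$
With Theorem 4, this gives $c\Psi\le\mathfrak M\le C(\Psi+s^{-1/2})\le C(\Psi+\sqrt\Psi)$. Thus $\mathfrak M\to0$ if and only if $\Psi\to0$, which is (a).

If $n\le vs$, then $s^{-1/2}\le\min\{1,\sqrt{v/n}\}$. If $n\le\sqrt{vd/s}$, then $s^{-1/2}\le\sqrt{vd}/(ns)$. In both cases (11) is at most $C\Psi$.

Finally, let $n\ge Cd\log n/s^2$ with $C$ large. If $\delta\le c$, Theorem 2 gives $\mathfrak M\le C\Psi$. Otherwise $s$ or $n$ is bounded by a universal constant. Then $\Psi$ is bounded below by a universal constant, and $\mathfrak M\le1$ suffices. This proves (b). ∎
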